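# Short cycles and optimal scalings of matrices with few exceptional elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothblum and Schneider expressed, by cyclic products, the least possible ratio $\alpha$ of the largest to the smallest non-zero element of a scaling $DAD^{-1}$ of a non-negative $n\times n$ matrix $A$. Let $\alpha_k\le\alpha$ be the value obtained from the cycles of length at most $k$. We prove that every such $A$ has a scaling with ratio at most $\alpha_k$ once at most $8n/(k+1)$ elements in each row and each column are disregarded. For large $k$ this is their theorem. If the ratio $\alpha_k^{1+\delta}$ is allowed, where $0\le\delta\le1$ and $n\ge10k$, the worst-case total number of disregarded elements is $\min\{n^2/k,\ n^2/(\delta k)^2\}$ up to absolute constants. We also show that, with probability at least $2/3$, the optimal ratio of a random principal submatrix of order $O(\epsilon^{-1}\log(2/\epsilon))$ can be attained in $A$ outside $2\epsilon n^2$ elements.

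*Key words*: Optimal Scaling, Cyclic Products, Short Cycles, Difference Inequalities, Outliers.

## 1. Introduction

Consider a non-negative $n\times n$ matrix $A$ and its *scalings* $X=DAD^{-1}$, where $D$ is diagonal with positive diagonal. Write $\alpha=\alpha(A)$ for the infimum, over all scalings, of the ratio of the largest to the smallest non-zero element of $X$, with $\alpha(0)=1$. Rothblum and Schneider [14, Theorem 6] proved that $\alpha$ is a maximum of expressions in the cyclic products of one or two cycles of the graph of $A$. These cycles may have length $n$.

We ask what can be deduced from the cycles of length at most $k$. They give a lower bound $\alpha_k\le\alpha$, defined in (2.1). They give no upper bound on $\alpha$, since a single long cycle can make $\alpha$ arbitrarily large while $\alpha_k=1$. We show that such long cycles are always due to few elements.

Given $0<L\le U$, call an element of $X$ *large* if it exceeds $U$, *small* if it is positive and below $L$, and *exceptional* in either case. Put

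$$\kappa=\kappa(k)=\max\{(k+1)/2,\ k-73\}.$$

Our main result, Theorem 2, implies the following for every $A$ and every $k\ge1$:

> There are a scaling and bounds with $U/L=\alpha_k$ such that each row and each column has at most $4n/\kappa$ exceptional elements.

No assumption is made on the zero pattern or on the magnitudes of the elements, and nothing is lost in the ratio. When $k>8n$ there are no exceptions and $\alpha_k=\alpha_n$, so the theorem of [14] follows. If one counts only large elements in rows and small elements in columns, the bound becomes $n/\kappa$. Its leading constant is best possible as $k$ and $n/k$ tend to infinity.

Section 2 converts the problem into difference inequalities, and Section 3 proves a theorem of the alternative for them. Section 4 contains the main theorem, a variant in which the ratio may be $\alpha_k^{1+\delta}$, and a variant for random submatrices. The examples of Section 5 determine the order of the total number of exceptions for $0\le\delta\le1$ and $n\ge10k$. This order does not change until $\delta$ reaches $k^{-1/2}$. Rectangular matrices are treated in Section 6. The Appendix puts two known bounds on the girth of directed graphs into the form we use.

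The ratio criterion is due to Fulkerson and Wolfe [8], and its rectangular form is related to the work of Diliberto and Straus [5]. As noted in [14], one tiny element can change this measure drastically, which is a reason to allow exceptions. Later work treated further linear constraints [15], prescribed bounds on the elements [10], and algorithms [11, 13]. Almost-linear time is now available for the underlying feasibility problem [12]. In all of this work every inequality must hold and cycles of every length take part.

The closest results we know concern unweighted graphs. Fox, Keevash and Sudakov [7] showed that a directed graph with no directed cycle of length at most $k$ becomes acyclic after $O(n^2/k^2)$ arcs are deleted. With real weights the order turns out to be $n^2/k$. Bender and Ron [2] detect graphs that are far from acyclic by sampling from a subgraph of large minimum out-degree, and we use that step in Theorem 4. The one-sided case of our theorem of the alternative is a form of the duality for mean payoff games [6, 9]. The simultaneous control of rows and columns requires the additional fixed point argument of Section 3. We have not found Theorems 1–5 in the literature.

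Three limitations should be stated. The proof of Theorem 2 gives existence and no efficient algorithm. The bounds are in terms of $n$, so they say little when the rows and columns have fewer than about $n/k$ non-zero elements. Finally, we do not claim that the constant 4 above or the constants of Theorem 5 are optimal.

## 2. Conversion of the scaling problem into difference inequalities

This section expresses $\alpha_k$ as a condition on the short circuits of a weighted directed graph.

The graph $G$ of $A$ has vertices $1,\dots,n$ and an arc $(i,j)$ whenever $A_{ij}>0$. On its arcs put $w_{ij}=\log A_{ij}$. A *cycle* is a closed path with no repeated vertex or arc, in which arcs may be traversed in either direction. Loops are cycles of length one. We identify a cycle with its vector $z$, which is $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere.

Let $\|z\|$ be the length of $z$, and let $h(z)$ be the sum of its coordinates. The *cyclic product* $\gamma(z)=\exp(w^{\mathrm T}z)$ is unchanged by scaling. Define $\alpha_k$ to be the largest of $1$ and the numbers

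$$
\begin{aligned}
&\gamma(z)^{2/\|z\|} && \text{with } h(z)=0,\\
&\bigl(\gamma(y)^{|h(z)|}\,\gamma(z)^{h(y)}\bigr)^{2/(|h(z)|\,\|y\|+h(y)\,\|z\|)} && \text{with } h(y)>0>h(z),
\end{aligned}
\tag{2.1}
$$

where $y$ and $z$ range over the cycles of length at most $k$. These are the expressions of [14, Theorem 6]. There the two cycles are also required to *conform*, that is, never to traverse an arc in opposite directions. We return to this point in Corollary 2.

**Lemma 1.** *Let $t\ge0$. Then $\log\alpha_k\le2t$ if and only if there is a real $c$ such that*

$$w^{\mathrm T}z-c\,h(z)\le t\|z\|\tag{2.2}$$

*for every cycle $z$ of length at most $k$.*

**Proof.** If $h(z)=0$, then (2.2) says that the first expression in (2.1) is at most $e^{2t}$. The other cycles impose the conditions

$$c\ge\frac{w^{\mathrm T}y-t\|y\|}{h(y)}\quad(h(y)>0),\qquad c\le\frac{t\|z\|-w^{\mathrm T}z}{|h(z)|}\quad(h(z)<0).$$

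Such a $c$ exists exactly when every lower bound is at most every upper bound. This says that each expression of the second kind in (2.1) is at most $e^{2t}$. ∎

If all non-zero elements of a scaling lie in $[e^{c-t},e^{c+t}]$, then (2.2) holds for every cycle. Hence $\alpha_k\le\alpha$.

For $c$ real and $t\ge0$, define the *gains*

$$g_{ij}=\max\{w_{ij}-c-t,\ c-t-w_{ji}\}.\tag{2.3}$$

A term that refers to a zero element of $A$ is omitted, and $\max\emptyset=-\infty$. For any matrix $g$ over $R\cup\{-\infty\}$ and any $x\in R^n$, the set of *violated* pairs is

$$V(x)=\{(i,j)\mid g_{ij}+x_i-x_j>0\}.$$

A *circuit* of length $l\ge1$ is a cyclic sequence $i_1,\dots,i_l$ of distinct indices. It is *positive* if $g_{i_1i_2}+\dots+g_{i_li_1}>0$. A circuit all of whose consecutive pairs are violated is positive, because the terms in $x$ cancel.

**Lemma 2.** *Let $g$ be given by (2.3), and put $L=e^{c-t}$, $U=e^{c+t}$, $D_{ii}=e^{x_i}$ and $X=DAD^{-1}$.*

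(a) *If $X_{ij}$ is large, then $(i,j)\in V(x)$. If $X_{ij}$ is small, then $(j,i)\in V(x)$.*

(b) *If (2.2) holds for all cycles of length at most $k$, then no circuit of length at most $k$ is positive.*

**Proof.** Part (a) follows from $\log X_{ij}=w_{ij}+x_i-x_j$.

For (b), take a circuit with finite gains and choose the larger term of (2.3) at each step. This selects arcs of $G$, each traversed forward or backward. If the circuit has length two and uses one arc twice, its total gain is $-2t\le0$. Otherwise the arcs form a cycle $z$ of the same length, and the total gain is $w^{\mathrm T}z-c\,h(z)-t\|z\|$. ∎

## 3. A theorem of the alternative

We now look for a vector $x$ that violates few pairs at every index, both outgoing and incoming. In this section $g$ is any $n\times n$ matrix over $R\cup\{-\infty\}$ and $p\in R^n$ is a probability vector. We take $0<a<\infty$ and $0<b\le\infty$, with $1/\infty=0$. The conditions sought are

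$$\sum_{j:\,(i,j)\in V(x)}p_j\le a\quad\text{for all } i,\qquad \sum_{i:\,(i,j)\in V(x)}p_i\le b\quad\text{for all } j.\tag{3.1}$$

In the next proof, each $x_i$ responds only to the violations leaving $i$. Incoming violations are controlled by a vector $\mu$ of prices, placed on the indices that receive the most. As in existence proofs for economic equilibria, a fixed point theorem determines both vectors at once.

**Lemma 3.** *At least one of the following holds.*

(I) *Some $x$ satisfies (3.1).*

(II) *There are $x\in R^n$, a probability vector $\mu$ and a non-empty set $W$ of indices such that*

$$\sum_{j\in W:\,(i,j)\in V(x)}\Bigl(\frac{p_j}{a}+\frac{\mu_j}{b}\Bigr)\ge1\quad\text{for all } i\in W.$$

**Proof.** Assume that (II) fails. Choose $\Gamma\ge0$ with $g_{ij}\le\Gamma$ for all $i,j$, and put $M=n\Gamma+1$. For $\eta>0$ let

$$\phi_{ij}(x)=\min\bigl\{1,\ \max\{0,\ (g_{ij}+x_i-x_j)/\eta\}\bigr\}.$$

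This function is continuous, and it is positive exactly when $(i,j)\in V(x)$. For $x\in[0,M]^n$ and $\mu$ in the simplex of probability vectors, put

$$F_i=\sum_j\Bigl(\frac{p_j}{a}+\frac{\mu_j}{b}\Bigr)\phi_{ij}(x),\qquad I_j=\sum_ip_i\,\phi_{ij}(x).$$

Map $x_i$ to the point of $[0,M]$ nearest to $x_i+1-F_i$. Map $\mu$ to the point of the simplex nearest to $\mu+I$ in the Euclidean norm. By Brouwer's theorem this map has a fixed point $(x,\mu)$. At that point

$$x_i<M\ \Rightarrow\ F_i\ge1,\qquad x_i>0\ \Rightarrow\ F_i\le1,\qquad \mu^{\mathrm T}I=\max_jI_j.\tag{3.2}$$

Suppose that $x_{i_0}=0$ for some $i_0$. Let $W$ consist of $i_0$ and all indices reachable from it along violated pairs. A violated pair $(i,j)$ has $x_j<x_i+\Gamma$. So $x_i\le(n-1)\Gamma<M$ throughout $W$, and (3.2) gives $F_i\ge1$ for $i\in W$. Every violated pair that starts in $W$ also ends in $W$, and $\phi_{ij}\le1$. Thus (II) holds, contrary to assumption.

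Hence every $x_i$ is positive and every $F_i$ is at most $1$. It follows that $\sum_jp_j\phi_{ij}(x)\le a$ for all $i$. If $b$ is finite, it also follows that

$$\max_jI_j=\sum_ip_i\sum_j\mu_j\phi_{ij}(x)\le b\sum_ip_iF_i\le b.$$

Now let $\eta\to0$. Since $M$ does not depend on $\eta$, the vectors $x^\eta$ just obtained converge along a subsequence to some $x^*$. If $(i,j)\in V(x^*)$, then $\phi_{ij}(x^\eta)=1$ for all sufficiently small $\eta$ in that subsequence. Therefore $x^*$ satisfies (3.1). ∎

**Theorem 1.** *Suppose that $g$ has no positive circuit of length at most $k$, and that $1/a+1/b\le\kappa(k)$. Then some $x$ satisfies (3.1).*

**Proof.** Suppose (II) holds. Give $j\in W$ the weight $p_j/a+\mu_j/b$. The total weight is at most $\kappa$. In the directed graph of violated pairs on $W$, the successors of each vertex have weight at least $1$. By the theorem in the Appendix, this graph has a directed cycle of length at most $k$. That is a positive circuit, a contradiction. So (I) holds. ∎

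## 4. Scalings obtained from short cycles

We return to the matrix $A$. Given a probability vector $p$, the element in position $(i,j)$ has weight $p_j$ when counted in its row, and weight $p_i$ when counted in its column.

**Theorem 2.** *Let $A$ be a non-negative $n\times n$ matrix, let $k\ge1$, and let $p$ be a probability vector. Let $0<a<\infty$ and $0<b\le\infty$ satisfy $1/a+1/b\le\kappa(k)$. Then there are a scaling of $A$ and bounds with $U/L=\alpha_k$ such that:*

(i) *in each row, the large elements have total weight at most $a$, and the small ones at most $b$;*

(ii) *in each column, the small elements have total weight at most $a$, and the large ones at most $b$.*

**Proof.** Put $t=\frac12\log\alpha_k$ and take $c$ from Lemma 1. By Lemma 2(b), Theorem 1 applies to the gains (2.3). Let $x$ satisfy (3.1), and define the scaling and bounds as in Lemma 2.

By Lemma 2(a), the large elements of row $i$ and the small elements of column $i$ give violated pairs leaving $i$. The small elements of row $i$ and the large elements of column $i$ give violated pairs entering $i$. Now apply (3.1). ∎

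Take $p$ uniform, and choose first $a=b=2/\kappa$ and then $a=1/\kappa$, $b=\infty$. This gives the next statement.

**Corollary 1.** *Each of the following can be achieved with $U/L=\alpha_k$.*

(a) *Every row and every column has at most $4n/\kappa\le8n/(k+1)$ exceptional elements.*

(b) *Every row has at most $n/\kappa$ large elements, and every column has at most $n/\kappa$ small elements. In particular, there are at most $4n^2/k$ exceptional elements in all.*

**Corollary 2** (Rothblum and Schneider [14]). *We have $\alpha=\alpha_n$, and the infimum defining $\alpha$ is attained. Only conforming pairs are needed in (2.1) when $k=n$.*

**Proof.** For $k>8n$ we have $\alpha_k=\alpha_n$, and Corollary 1(a) allows no exceptions. Together with $\alpha_n\le\alpha$, this proves the first sentence.

Suppose that $\alpha>1$ and that the maximum in (2.1) is attained at a pair $y,z$. Put $u=|h(z)|y+h(y)z$. The coordinates of $u$ sum to zero, and $w^{\mathrm T}u$ is unchanged by scaling. Evaluating it at an optimal scaling gives $2w^{\mathrm T}u\le\|u\|_1\log\alpha$. On the other hand,

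$$2w^{\mathrm T}u=\bigl(|h(z)|\,\|y\|+h(y)\,\|z\|\bigr)\log\alpha.$$

So no cancellation occurs in $u$, and the pair conforms. ∎

We next permit a slightly larger ratio. The proof combines ball growing, of the kind used in [7], with the standard device of cutting a long cycle by paths to a base point.

**Theorem 3.** *Let $A$ be a non-negative $n\times n$ matrix, let $k\ge1$ and let $0<\delta\le1$. Some scaling and bounds with $U/L\le\alpha_k^{1+\delta}$ have at most $288\,n^2/(\delta k)^2$ exceptional elements.*

**Proof.** Put $R=\lfloor\delta k/12\rfloor+1$, $\rho=2R-2\le\delta k/6$ and $\lambda=n/R^2$.

Ignore the directions of the arcs and fix a vertex. Let $l_i$ be the number of vertices at distance $i$ from it, and put $b_i=l_0+\dots+l_i$ and $b_{-1}=0$. We claim that $l_il_{i+1}\le\lambda b_i$ for some $i\le\rho$. If this inequality fails at $i$, then $l_i>0$ and

$$l_i+l_{i+1}>l_i+\lambda+\lambda b_{i-1}/l_i\ge\lambda+2\sqrt{\lambda b_{i-1}}.$$

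Hence $\sqrt{b_{i+1}}>\sqrt{b_{i-1}}+\sqrt\lambda$. Failure at each of $i=0,2,\dots,2R-2$ would give $b_{2R-1}>R^2\lambda=n$. This proves the claim.

For such an $i$, remove the ball of radius $i$. At most $2\lambda b_i$ arcs join it to the other vertices. Repeat on the remaining graph with the same $\lambda$. This partitions the vertices into parts, each having a centre within distance $\rho$ of all its vertices, by paths inside the part. At most $2\lambda n\le288n^2/(\delta k)^2$ arcs join different parts. Let $A'$ be $A$ with those elements replaced by zero.

Take $t=\frac12\log\alpha_k(A)$ and $c$ from Lemma 1. A closed walk with at most $k$ steps splits into cycles of length at most $k$ and pairs of steps that cancel. So the signed sum of the numbers $w_{ij}-c$ along it is at most $t$ times its number of steps.

Let $z$ be a cycle of $A'$ of length $l>k$. Cut it into $q\le2l/(k-2\rho)$ consecutive paths of length at most $k-2\rho$. Join each cutting point to the centre of the part by a fixed path of length at most $\rho$. We obtain $q$ closed walks with at most $k$ steps each, and the added paths cancel in their sum. Therefore

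$$w^{\mathrm T}z-c\,h(z)\le t(l+2\rho q)\le tl\Bigl(1+\frac{4\rho}{k-2\rho}\Bigr)\le(1+\delta)tl.$$

The same bound holds for the shorter cycles. By Lemma 1 and Corollary 2, an optimal scaling of $A'$ has ratio at most $\alpha_k(A)^{1+\delta}$. Apply the same diagonal matrix to $A$. ∎

When only the one-sided count of Corollary 1(b) is required, it is enough to examine the cycles in a random set of indices. Write $A_S$ for the principal submatrix on $S$, and note that $\alpha(A_S)\le\alpha(A)$.

**Theorem 4.** *Let $A$ be a non-negative $n\times n$ matrix, let $0<\epsilon<1$ and let $s\ge1$. Let $S$ be the set obtained from $2s$ independent uniform draws from $\{1,\dots,n\}$. With probability at least*

$$1-2(s+1)(1-\epsilon)^{s-1},$$

*there are a scaling of $A$ and bounds with $U/L=\alpha(A_S)$ for which each row has at most $\epsilon n$ large elements and each column has at most $\epsilon n$ small elements.*

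**Proof.** Call $t\ge0$ *adequate* if, for some $c$ and $x$, the gains (2.3) give at most $\epsilon n$ violated pairs leaving each index. By Lemma 2(a), it suffices to bound the probability that $\frac12\log\alpha(A_S)$ is inadequate. There are finitely many sets $S$. Let $t$ be the largest inadequate number of this form; if there is none, we are done.

For a set $T$ of indices, let $J_T$ be the set of $c$ for which (2.2) holds for all cycles within $T$. It is a closed interval, possibly empty. Intersect all these intervals with one compact interval that meets each non-empty one. By Lemma 1, $J_S\ne\emptyset$ whenever $\frac12\log\alpha(A_S)\le t$.

Fix $c$, and let $T$ consist of $s$ independent draws. Apply Lemma 3 with $p$ uniform, $a=\epsilon$ and $b=\infty$. Since $t$ is inadequate, there are $x$ and $W\ne\emptyset$ such that each $i\in W$ has at least $\epsilon n$ violated pairs leading into $W$. In particular $|W|\ge\epsilon n$.

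The probability that no draw lies in $W$ is at most $(1-\epsilon)^s$. The probability that some draw in $W$ has none of its successors in $W$ among the other draws is at most $s(1-\epsilon)^{s-1}$. Outside these events $T$ contains a circuit of violated pairs, so $c\notin J_T$ by Lemma 2(b). Thus

$$\Pr(c\in J_T)\le\theta:=(s+1)(1-\epsilon)^{s-1}\quad\text{for every fixed } c.\tag{4.1}$$

Let $T$ and $T'$ be the sets given by the two halves of the draws, so that $J_S\subseteq J_T\cap J_{T'}$. If two compact intervals meet, one of them contains the left endpoint of the other. Conditioning on each half in turn and using (4.1), we get $\Pr(J_S\ne\emptyset)\le2\theta$. ∎

In particular, $O(\epsilon^{-1}\log(2/\epsilon))$ draws give probability at least $2/3$, whatever the order of $A$.

## 5. Sharpness of the bounds

Two families of matrices show how many exceptions may be unavoidable. In both, the vertices are arranged in layers of equal size around a circle, and any vertices left over have zero rows and columns. A *transversal* is a choice of one vertex from each layer.

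**Lemma 4.** *Let $l\ge4$ be even, let $n\ge l$, and put $s=\lfloor n/l\rfloor$. There is an $n\times n$ matrix with $\alpha_k=1$ for all $k<l$ such that, for every scaling and all bounds $L=U$:*

(a) *some row has at least $s$ large elements, or some column has at least $s$ small elements;*

(b) *at least $s^2$ elements are exceptional.*

**Proof.** Take layers $V_1,\dots,V_l$ of size $s$, indexed modulo $l$. Let $A_{ij}>0$ exactly when $i$ lies in an odd layer and $j$ lies in an adjacent layer. These elements equal $1$, except that those in $V_1\times V_2$ equal $2$.

Every cycle has $h(z)=0$ and $\gamma(z)=2^\omega$, where $\omega$ is its winding number around the circle. A cycle of length less than $l$ has $\omega=0$. So $\alpha_k=1$ for $k<l$.

Suppose that (a) fails for a scaling $X$. Then each $i$ in an odd layer has some $j$ in the next layer with $X_{ij}\le U$. Each $j$ in an even layer has some $i$ in the next layer with $X_{ij}\ge U$. Following these choices produces a cycle with $\omega\ge1$ and $\gamma(z)\le1$, which is impossible.

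For (b), each transversal forms a cycle with cyclic product $2$, and so contains an exceptional element. A given element lies on a fraction $1/s^2$ of the transversals. ∎

For $k\ge2$ we may take $l\in\{k+1,k+2\}$. Hence neither bound per row or column in Corollary 1 can be less than $\lfloor n/(k+2)\rfloor$. The bound $n/\kappa$ of part (b) is therefore asymptotically exact as $k$ and $n/k$ tend to infinity.

The same matrix shows that the order of the sample size in Theorem 4 is optimal. Let $l$ be the largest even integer below $1/\epsilon$, and let $l$ divide $n$. If $S$ misses a layer, then $\alpha(A_S)=1$ and the conclusion of the theorem fails. Meeting all layers with probability $2/3$ requires $(1-o(1))\,l\log l$ draws as $\epsilon\to0$.

The matrix of Lemma 4 can be repaired by disregarding the elements between one pair of layers. In the next example the repair must be much more extensive. The competition between short steps and longer bypasses resembles examples for length-bounded cuts [1].

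**Lemma 5.** *Let $m\ge4$ be an integer, and suppose that $k\ge m^2$, $0\le\delta\le1/(8m)$ and $n\ge10k$. There is an $n\times n$ matrix for which every scaling, with any bounds satisfying $U/L\le\alpha_k^{1+\delta}$, has at least $m^2n^2/(1600k^2)$ exceptional elements.*

**Proof.** Let $K$ be the least multiple of $2m$ that is at least $8k$. Then $4m<K\le10k$. Take $K$ layers of size $s=\lfloor n/K\rfloor\ge n/(20k)$. If $j$ is $r$ layers after $i$, where $1\le r\le2m$, put

$$w_{ij}=m-\frac{rk}{K}+[r=1],\qquad w_{ji}=-w_{ij}.$$

Here $[r=1]$ is $1$ if $r=1$ and $0$ otherwise. All other elements of $A$ are zero.

*The short cycles.* Consider a closed walk with at most $k$ steps and winding number $\omega$. Suppose that $N_1$ of its steps advance by exactly one layer, and that $B$ of its steps go back. Summing over its steps $i\to j$ gives

$$\sum(w_{ij}-m)\le N_1-2mB-\omega k.\tag{5.1}$$

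If $\omega\ge1$, the right side is at most $0$ because $N_1\le k$. If $\omega\le0$, use the fact that the total displacement $\omega K$ is at least $N_1-2mB$. The right side is then at most $\omega(K-k)\le0$. Since $w$ is antisymmetric, (2.2) holds with $c=0$ and $t=m$. Thus $\log\alpha_k\le2m$.

*Bad pairs.* Fix a scaling with $D_{ii}=e^{x_i}$ and bounds as in the statement. Let $j$ be $r$ layers after $i$, with $1\le r\le2m$. If neither $X_{ij}$ nor $X_{ji}$ is exceptional, then

$$2(w_{ij}+x_i-x_j)=\log(X_{ij}/X_{ji})\le2m(1+\delta).$$

As $\delta m\le1/8$, this implies

$$x_j-x_i\ge[r=1]-\frac{rk}{K}-\frac18.\tag{5.2}$$

Call the pair $\{i,j\}$ *bad* if (5.2) fails. Distinct bad pairs give distinct exceptional elements. We show that every transversal contains at least $m^2/4$ bad pairs. Averaging over transversals then gives at least $m^2s^2/4$ bad pairs in all, which proves the lemma.

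*A transversal with few bad pairs.* Suppose that a transversal contains $N<m^2/4$ bad pairs. Then $N<K/32$. Call one of its vertices *heavy* if it lies in at least $m/2$ of these pairs, and *light* otherwise. The number $H$ of heavy vertices satisfies $H\le4N/m$. So $H<m$ and $H\le N$.

Divide the transversal into $K/m$ blocks of $m$ consecutive vertices; the number of blocks is even. From each even-numbered block delete the heavy vertices and one end of each bad pair inside the block. If nothing is left of the block, restore one light vertex, which exists because $H<m$. At most $2N$ vertices have been deleted.

Walk once around the circle, visiting the remaining vertices of the even blocks in order. Pass between consecutive even blocks through one vertex of the odd block between them. The two vertices to be joined are light, so together they form bad pairs with fewer than $m$ vertices. Hence the middle vertex can be chosen so that neither step is bad. Every step of this walk advances by fewer than $2m$ layers and satisfies (5.2).

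The even blocks originally contained $K(m-1)/(2m)\ge3K/8$ pairs of consecutive vertices, and each deletion destroys at most two of them. So the walk has

$$N_1\ge3K/8-4N>K/4$$

steps that advance by exactly one layer. It has at most $K$ steps, and its total displacement is $K$. Adding (5.2) along it gives

$$0\ge N_1-k-K/8>0,$$

a contradiction. ∎

We can now combine the upper and lower bounds. Let $E(n,k,\delta)$ be the least number with the following property: every non-negative $n\times n$ matrix has a scaling, and bounds with $U/L\le\alpha_k^{1+\delta}$, for which at most that many elements are exceptional.

**Theorem 5.** *Let $k\ge1$, $n\ge10k$ and $0\le\delta\le1$. Put*

$$\Phi=\min\Bigl\{\frac{n^2}{k},\ \frac{n^2}{(\delta k)^2}\Bigr\},$$

*where the second term is omitted if $\delta=0$. Then $10^{-6}\,\Phi\le E(n,k,\delta)\le288\,\Phi$.*

**Proof.** The upper bound follows from Corollary 1(b) and Theorem 3.

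Put $Q=\min\{\sqrt k,\ 1/(8\delta)\}$, so that $\Phi\le64Q^2n^2/k^2$. If $Q\ge4$, apply Lemma 5 with $m=\lfloor Q\rfloor\ge Q/2$. If $Q<4$, apply Lemma 4(b) with the least even $l\ge\max\{4,k+1\}$, for which $s\ge n/(20k)$. In both cases $E\ge Q^2n^2/(6400k^2)$. ∎

## 6. Rectangular scaling

Let $B$ be a non-negative $n_1\times n_2$ matrix. Its scalings are the matrices $C_1BC_2^{-1}$, where $C_1$ and $C_2$ are diagonal with positive diagonals. As in [14], they correspond to the scalings of

$$A=\begin{pmatrix}0&B\\0&0\end{pmatrix}.$$

Every cycle of this matrix has $h(z)=0$. A cycle of length $2l$ is a *polygon* $\pi$ of $B$ of length $|\pi|=l$. It passes through distinct rows $i_1,\dots,i_l$ and distinct columns $j_1,\dots,j_l$, and

$$\gamma(\pi)=\frac{B_{i_1j_1}B_{i_2j_2}\cdots B_{i_lj_l}}{B_{i_2j_1}B_{i_3j_2}\cdots B_{i_1j_l}}.$$

Let $\beta_k$ be the largest of $1$ and the numbers $\gamma(\pi)^{1/|\pi|}$ with $|\pi|\le k$. Then $\beta_k=\alpha_{2k+1}(A)$.

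**Theorem 2′.** *For every $k\ge1$ there are a scaling of $B$ and bounds with $U/L=\beta_k$ such that each row has at most $8n_2/(k+1)$ exceptional elements and each column has at most $8n_1/(k+1)$.*

**Proof.** Give each row index the weight $1/(2n_1)$ and each column index the weight $1/(2n_2)$. Apply Theorem 2 with $2k+1$ in place of $k$ and with $a=b=2/(k+1)$. ∎

For large $k$ this is [14, Theorem 6′].

**Theorem 5′.** *Let $n_1=n_2=n\ge20k$ and $0\le\delta\le1$. For scalings $C_1BC_2^{-1}$ and bounds with $U/L\le\beta_k^{1+\delta}$, the worst-case least number of exceptional elements is $\Phi$, up to absolute constants.*

**Proof.** For the upper bound, apply Corollary 1(b) and Theorem 3 to $A$.

For the lower bound, let $B$ be the matrix used in the proof of Theorem 5, with $2k$ in place of $k$. In the matrix of Lemma 4, every vertex has a zero row or a zero column. So the two kinds of scaling coincide, and the cycles are the polygons.

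In the matrix of Lemma 5, a polygon of length at most $k$ gives a closed walk with at most $2k$ steps. So (5.1) yields $\log\beta_k\le2m$. For $X=C_1BC_2^{-1}$, put $x_i=\frac12\log\bigl((C_1)_{ii}(C_2)_{ii}\bigr)$. Then $\log(X_{ij}/X_{ji})=2(w_{ij}+x_i-x_j)$, and the rest of the proof of Lemma 5 is unchanged. ∎

## Appendix: Short directed cycles in weighted graphs

We use two published bounds. Let a directed graph without loops or parallel arcs have $N\ge1$ vertices and minimum out-degree at least $r\ge1$. Chvátal and Szemerédi [4] proved that it has a directed cycle of length at most $2N/(r+1)$. Shen [16] proved that it has one of length at most $N/r+73$. The usual replication of vertices gives the following weighted form.

**Theorem.** *Let the vertices of a non-empty finite directed graph, with loops allowed, have non-negative weights of total at most $\kappa(k)$. Suppose that the successors of every vertex have total weight at least $1$. Then the graph has a directed cycle of length at most $k$.*

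**Proof.** We may assume that there are no loops. The weights satisfying the hypotheses form a non-empty rational polyhedron, so we may take them to be rational. Let $r$ be a common denominator. Replace each vertex of weight $\nu$ by $r\nu$ copies, and join copies whenever the original vertices were joined.

The new graph has at most $\kappa r$ vertices and minimum out-degree at least $r$. If $\kappa=(k+1)/2$, the first bound gives a directed cycle of length less than $k+1$. If $\kappa=k-73$, the second gives one of length at most $k$. Its image in the original graph is a closed directed walk, which contains the required cycle. ∎

**Remark.** The Caccetta–Häggkvist conjecture [3] asserts the bound $\lceil N/r\rceil$. With that bound one could take $\kappa(k)=k$ throughout.
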